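\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=2cm]{geometry}
\usepackage{mathptmx}
\usepackage{multicol}
\usepackage[page]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Mop}{\Vert\mathcal{M}\Vert_{\mathrm{op}}}

\title{A Short Proof of the Approximation Theorem for the Kernel Descent Optimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Variational quantum algorithms are often trained by repeatedly minimizing a classical local approximation of the objective function. For the approximations used by the kernel descent optimizer, Simon, Eble, and Radons showed exactness along coordinate subspaces, agreement of derivatives, and an error estimate involving the distance to these subspaces. In this article we give a short, self-contained proof of their theorem. The approximation is a partial sum of the classical three-point trigonometric interpolation formula. Bounding the omitted terms gives a single inequality, from which all three guarantees follow. The proof needs neither reproducing kernel Hilbert spaces nor a separate analytic lemma, and it yields the error estimate on the whole parameter space, with an explicit constant.
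\end{abstract}

\begin{multicols}{2}

\section{INTRODUCTION}
\label{sec:introduction}

A variational quantum algorithm (VQA) tunes the parameters of a quantum circuit so as to make the expected value of an observable small \cite{cerezo}. Since circuit evaluations are expensive, many optimizers use a limited number of them to build a classical model of the objective near the current point, and then descend along the model. The accuracy of this model is therefore a basic question.

Kernel descent, due to Simon, Eble, and Radons \cite{kd}, builds its model by shifting at most $L$ parameters at a time by $\pm\frac{2\pi}{3}$. Their main result \cite[Theorem 3]{kd} says that the model is exact whenever at most $L$ parameters move, that it matches the objective to order $L$, and that its error satisfies a refinement of the usual Taylor estimate. The first two properties are obtained by analogy with a theorem on reproducing kernel Hilbert space (RKHS) interpolation from \cite{interpolating}. The third is then deduced from them by means of a lemma on smooth functions. We are not aware of another proof.

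In this article, we prove the full theorem by writing down the error exactly. It is a finite sum of products, each of which has at least $L+1$ factors that vanish when the corresponding parameter does not move. Hence it is at most a constant times the product of the $L+1$ largest parameter displacements, and this bound implies all three properties.

The ingredients are known. The interpolation formula is classical \cite{zygmund} and has been used for VQAs in \cite{nft} and \cite{wierichs}. The idea of expanding the objective into products and counting small factors appears in the work of Koczor and Benjamin on quantum analytic descent \cite{qad}. Our contribution is the observation that, in the interpolation basis, this count proves the whole theorem.

\textbf{Content and Structure:} Section \ref{sec:approximation} contains the theorem, its complete proof, and a comparison with earlier arguments. We conclude in Section \ref{sec:conclusion}. The appendix, on which the proof does not depend, gives an error constant that is independent of the number of parameters.

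\section{APPROXIMATION}
\label{sec:approximation}

We fix notation in Section \ref{subsec:setting} and derive the interpolation formula in Section \ref{subsec:prelim}. The theorem is stated and proved in Section \ref{subsec:description}, and related work is discussed in Section \ref{subsec:comparison}.

\subsection{Setting}
\label{subsec:setting}

The setting is that of \cite{kd}. Fix positive integers $m$ and $n$. The objective $f\colon\mathbb{R}^m\to\mathbb{R}$ is given by
\begin{align*}
f(\theta)&=\langle\psi(\theta)|\mathcal{M}|\psi(\theta)\rangle,\\
|\psi(\theta)\rangle&=C_{m+1}R_m(\theta_m)C_m\cdots R_1(\theta_1)C_1|0\rangle^{\otimes n}.
\end{align*}
All operators act on $n$ qubits: $\mathcal{M}$ is Hermitian, the $C_j$ are unitary, and $R_j(t)=\exp(-itG_j/2)$ for a Hermitian $G_j$ with spectrum $\{-1,1\}$. As $|\psi(\theta)\rangle$ is a unit vector, $|f|$ is bounded by the operator norm $\Mop$.

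We write $\mathcal{C}_L$ for the set of vectors in $\mathbb{R}^m$ with at most $L$ non-zero entries. Equivalently, $\mathcal{C}_L$ is the union of the coordinate subspaces of dimension at most $L$.

\subsection{Technical preliminaries}
\label{subsec:prelim}

Put $Q=\{-\frac{2\pi}{3},0,\frac{2\pi}{3}\}$ and
\[
\kappa(t)=\frac{1+2\cos t}{3},\qquad
\tilde K(x,z)=\prod_{j=1}^m\kappa(x_j-z_j).
\]
We have $|\kappa|\leq 1$ and $|\kappa'|\leq\frac23$. Moreover, since $\cos\frac{2\pi}{3}=\cos\frac{4\pi}{3}=-\frac12$,
\begin{equation}\label{eq:delta}
\kappa(a-b)=\delta_{ab}\quad\text{for all }a,b\in Q.
\end{equation}

\begin{lemma}\label{lemma:interpolation}
For all $p,\vartheta\in\mathbb{R}^m$,
\[
f(p+\vartheta)=\sum_{q\in Q^m}f(p+q)\,\tilde K(q,\vartheta).
\]
\end{lemma}

\begin{proof}
The space $V=\operatorname{span}_{\mathbb{R}}\{1,\cos,\sin\}$ is invariant under translations. By \eqref{eq:delta}, the three functions $\kappa(a-\cdot)\in V$, $a\in Q$, are linearly independent, so they form a basis of $V$. Evaluating on $Q$ identifies the coefficients:
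\[
g(t)=\sum_{a\in Q}g(a)\,\kappa(a-t)\quad\text{for all }g\in V.
\]
Since $G_j^2=I$, we have $R_j(t)=\cos(\frac t2)I-i\sin(\frac t2)G_j$. Thus, as a function of any one parameter $t$, the objective is a quadratic form in $\cos\frac t2$ and $\sin\frac t2$, and so lies in $V$. Now apply the last display to $f(p+\vartheta)$ in each of the variables $\vartheta_1,\dots,\vartheta_m$ in turn.
\end{proof}

\subsection{Description of the approximation}
\label{subsec:description}

The kernel descent approximation of order $L$ around $p\in\mathbb{R}^m$ is
\begin{equation}\label{eq:approx}
\tilde f(\theta)=\sum_{q\in Q^m\cap\mathcal{C}_L}f(p+q)\,\tilde K(q,\theta-p).
\end{equation}
This is the function in \cite[Theorem 3]{kd}, where the elements of $Q^m\cap\mathcal{C}_L$ are listed as $q_1,\dots,q_D$. Note that it is a partial sum of the formula in Lemma \ref{lemma:interpolation}.

\begin{theorem}[Simon, Eble, and Radons \cite{kd}]\label{theorem:main}
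For every $p\in\mathbb{R}^m$ and every integer $1\leq L\leq m$, the function \eqref{eq:approx} has the following properties:
\begin{enumerate}[(i)]
\item It is formed from the values of $f$ at $D=\sum_{k=0}^L2^k\binom mk$ points.
\item $\tilde f(p+\vartheta)=f(p+\vartheta)$ for every $\vartheta\in\mathcal{C}_L$.
\item $\partial^\alpha(f-\tilde f)(p)=0$ for every $\alpha\in(\mathbb{Z}_{\geq0})^m$ with $|\alpha|\leq L$.
\item For every norm $\Vert\cdot\Vert$ on $\mathbb{R}^m$ there is a constant $C$ such that, for all $\vartheta\in\mathbb{R}^m$,
\[
|(f-\tilde f)(p+\vartheta)|\leq C\Vert\vartheta\Vert^L\dist_{\Vert\cdot\Vert}(\vartheta,\mathcal{C}_L).
\]
\end{enumerate}
\end{theorem}

In \cite{kd}, the estimate (iv) is stated for $\vartheta\to0$.

\begin{proof}
A point of $Q^m$ with exactly $k$ non-zero entries is specified by $k$ positions and $k$ signs. This gives (i).

By Lemma \ref{lemma:interpolation}, the error $E(\vartheta):=(f-\tilde f)(p+\vartheta)$ equals
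\begin{equation}\label{eq:remainder}
E(\vartheta)=\sum_{q\in Q^m\setminus\mathcal{C}_L}f(p+q)\prod_{j=1}^m\kappa(q_j-\vartheta_j).
\end{equation}
For $L=m$ the sum is empty and we are done, so let $L<m$. If $q_j\neq0$, then $\kappa(q_j)=0$, and $|\kappa'|\leq1$ gives $|\kappa(q_j-\vartheta_j)|\leq|\vartheta_j|$. Each product in \eqref{eq:remainder} has at least $L+1$ such factors. We use this bound for exactly $L+1$ of them and bound all remaining factors by $1$. Writing $s_1\geq\dots\geq s_m$ for the numbers $|\vartheta_j|$ in decreasing order, we obtain
\begin{equation}\label{eq:product}
|E(\vartheta)|\leq 3^m\Mop\; s_1s_2\cdots s_{L+1}.
\end{equation}

(ii) If $\vartheta\in\mathcal{C}_L$, then $s_{L+1}=0$, so $E(\vartheta)=0$.

(iii) The derivative $\partial^\alpha E(0)$ of the smooth function $E$ involves at most $L$ variables, and by (ii), $E$ vanishes identically once the other variables are set to $0$.

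(iv) Choose $c>0$ with $\Vert\cdot\Vert_\infty\leq c\Vert\cdot\Vert$. Then $s_1,\dots,s_L\leq c\Vert\vartheta\Vert$. Every $z\in\mathcal{C}_L$ has a zero entry in one of the $L+1$ positions corresponding to $s_1,\dots,s_{L+1}$, so $s_{L+1}\leq\Vert\vartheta-z\Vert_\infty\leq c\Vert\vartheta-z\Vert$. Taking the infimum over $z$ and inserting these bounds into \eqref{eq:product} gives (iv) with $C=3^mc^{L+1}\Mop$.
\end{proof}

Up to its constant, \eqref{eq:product} is the true worst-case error near $p$. Indeed, let $L<m$ and $\Vert\vartheta\Vert_\infty\leq\frac\pi2$, and let $S$ be the set of positions corresponding to $s_1,\dots,s_{L+1}$. Take $n=m$, $G_j=Y_j$, and $\mathcal{M}=\prod_{j\in S}X_j$, where $X_j,Y_j$ are Pauli matrices on qubit $j$. Let $C_1=\prod_jR_j(-p_j)$ and let all other $C_j$ be the identity. Then $f(p+x)=\prod_{j\in S}\sin x_j$. This vanishes for $x\in\mathcal{C}_L$, so $\tilde f=0$ and
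\[
|E(\vartheta)|\geq(2/\pi)^{L+1}s_1s_2\cdots s_{L+1}.
\]

\subsection{Comparison with existing approaches}
\label{subsec:comparison}

\subsubsection{Comparison with the original proof}

In \cite{kd}, the objective is placed in an RKHS of trigonometric polynomials using \cite{schuld}, and $\tilde f$ is constructed as an orthogonal projection. The proof then has two stages. For (i)--(iii), the reader is referred to the analogous proof of \cite[Theorem 7]{interpolating}, which concerns such projections for $\pm\frac\pi2$ shifts and rests on the theory in the appendices of that article. Part (iv) is derived from (ii) and (iii) through \cite[Lemma 4]{kd}. The proof of this lemma bounds the gradient of the error by Taylor's theorem, extends the bound by compactness, and integrates along a segment to a nearest point of $\mathcal{C}_L$.

Here, the termwise estimate of \eqref{eq:remainder} replaces both stages. No inner product, projection, Taylor estimate, or integral is needed, and the distance to $\mathcal{C}_L$ arises directly from the factor $s_{L+1}$ in \eqref{eq:product}. The lemmas of \cite{kd} also apply to arbitrary sample points and to general smooth functions, respectively. Theorem \ref{theorem:main} does not require this generality, and we neither use nor reprove them.

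\subsubsection{Comparison with other trigonometric expansions}

Lemma \ref{lemma:interpolation} is the tensor-product form of trigonometric interpolation at three equidistant nodes \cite[Chapter X]{zygmund}. Nakanishi, Fujii, and Todo \cite[Section II\,C]{nft} use the same grid to reconstruct the objective in a chosen subset of the parameters, and their Appendix A contains the half-angle computation used above. Wierichs, Izaac, Wang, and Lin \cite[Appendix D.2]{wierichs} use Dirichlet kernels and their products to assemble a second-order model from univariate and bivariate restrictions. Lemma \ref{lemma:interpolation} can also be read as the expansion of $f$ in the orthonormal basis of \cite[Lemma 2]{kd}, which serves there to show that the kernel matrix is the identity.

The closest precedent for our estimate is \cite[Section II]{qad}. Koczor and Benjamin expand the circuit into $3^m$ products in a different basis of $V$ and discard the terms of order at least three, which leaves an error $O(\Vert\vartheta\Vert_\infty^3)$. For Theorem \ref{theorem:main} one needs the additional fact that the small factors in \eqref{eq:remainder} belong to $L+1$ \emph{distinct} variables. Sorting terms by the variables in which they vanish is also familiar from anchored decompositions of multivariate functions, see \cite{kuo}.

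\section{CONCLUSION}
\label{sec:conclusion}

In this article we derived the guarantees for the kernel descent approximation from three-point interpolation and one termwise estimate. The resulting inequality \eqref{eq:product} holds on all of parameter space and, near the base point, cannot be improved by more than a constant factor. Two questions that we have not addressed are the following:
\begin{itemize}
\item What are the optimal constants in \eqref{eq:product} and in Proposition \ref{prop:dimension_free} below?
\item Are these explicit bounds tight enough in practice to serve as a stopping rule for the inner loop of kernel descent? Such a rule would need no additional circuit evaluations.
\end{itemize}

\end{multicols}

\begin{appendices}

The factor $3^m$ in \eqref{eq:product} comes from treating all terms of \eqref{eq:remainder} alike. Summing them more carefully gives a version of Theorem \ref{theorem:main}(iv) for the $1$-norm in which $m$ does not appear. It is a counterpart of the bound for Taylor polynomials in \cite[Theorem 4(ii)]{interpolating}.

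\begin{proposition}\label{prop:dimension_free}
In the situation of Theorem \ref{theorem:main}, every $\vartheta\in\mathbb{R}^m$ satisfies
\[
|f(p+\vartheta)-\tilde f(p+\vartheta)|
\leq\Mop\,\frac{(4/3)^{L+1}}{L!}\,e^{\frac43\Vert\vartheta\Vert_1}\,\Vert\vartheta\Vert_1^L\,\dist_{\Vert\cdot\Vert_1}(\vartheta,\mathcal{C}_L).
\]
\end{proposition}

\begin{proof}
Put $u_j=\frac43|\vartheta_j|$ and $\sigma=u_1+\dots+u_m$, and let $S$ and $T$ range over subsets of $\{1,\dots,m\}$. Each $S$ is the support of exactly $2^{|S|}$ points $q\in Q^m$. For each of these, \eqref{eq:delta} and the bounds $|\kappa|\leq1$, $|\kappa'|\leq\frac23$ give $|\tilde K(q,\vartheta)|\leq\prod_{j\in S}\frac23|\vartheta_j|$. Hence, by \eqref{eq:remainder},
\[
|E(\vartheta)|\leq\Mop\sum_{|S|>L}\ \prod_{j\in S}u_j.
\]
Fix $z\in\mathcal{C}_L$. Every $S$ with $|S|>L$ contains an index $i$ with $z_i=0$, and $T=S\setminus\{i\}$ has at least $L$ elements. Therefore
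\[
\sum_{|S|>L}\ \prod_{j\in S}u_j
\leq\Big(\sum_{i\colon z_i=0}u_i\Big)\sum_{|T|\geq L}\ \prod_{j\in T}u_j
\leq\frac43\Vert\vartheta-z\Vert_1\sum_{k\geq L}\frac{\sigma^k}{k!}
\leq\frac43\Vert\vartheta-z\Vert_1\,\frac{\sigma^Le^\sigma}{L!}.
\]
The second inequality holds because each product over $k$ distinct indices occurs $k!$ times in the expansion of $\sigma^k$, and the third because $k!\geq L!\,(k-L)!$. It remains to take the infimum over $z\in\mathcal{C}_L$.
\end{proof}

\end{appendices}

\end{document}
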